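\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{amsmath}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\wl}{\underline{w}}
\newcommand{\wu}{\overline{w}}
\newcommand{\Gl}{\underline{G}}
\newcommand{\Gu}{\overline{G}}
\newenvironment{pf}[1]{\par\smallskip\noindent\emph{#1:} }{\hfill$\blacksquare$\par\smallskip}

\title{\LARGE \bf Exact Local Tuning Conditions for Minimum-Energy Consensus over Fixed and Switching Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which local tunings guarantee convergence of the minimum-energy consensus algorithm of Zamani, Shames and Ugrinovskii for scalar agents. Convergence was known for identically tuned agents with stationary filter gains on a fixed strongly connected graph. We allow nonidentical sensors, links and weights, and any positive initial gains. One local test is given for fixed graphs, and another for switching graphs in which each agent's weights and weighted in-degree vary within given intervals. If all agents pass the relevant test, the disturbance-free algorithm converges exponentially on every uniformly rooted network, and the disagreement is input-to-state stable. If the test fails, some periodic or fixed, uniformly rooted network of agents with the same specification diverges exponentially. In particular, switching can destabilize the original tuning. We also show that weights proportional to the filter gain remove every restriction on the noise levels and the degrees.
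\end{abstract}

\section{Introduction}
First-order averaging over time-varying directed graphs is well understood. With bounded weights, it converges exponentially when the graph is uniformly rooted~\cite{Moreau}, and it then tolerates disturbances~\cite{Shi} and delays~\cite{Proskurnikov}. The Kalman consensus scheme of~\cite{Ren} also converges under switching; there, the filter state is itself the consensus variable. Less is known when an agent must estimate its own physical state before it can act. Each agent is then a second-order system, and the closed loop does not have the form of an averaging law.

Zamani, Shames and Ugrinovskii~\cite{ZSU} proposed an algorithm for this situation based on minimum-energy filtering~\cite{Mortensen}. Their main result, \cite[Theorem~1]{ZSU}, states exponential convergence and gives the consensus value. It assumes a fixed strongly connected graph, identical sensors and links, unit approximation weights, and Riccati equations started at equilibrium. They leave the effect of the parameters, and a systematic way to choose them, for future work. We know of no later convergence result for this algorithm.

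In this paper, we remove these assumptions and find the conditions that take their place. For fixed graphs, an algebraic test at each node guarantees convergence on all rooted graphs (Theorem~\ref{th:fixed}). The tuning of~\cite{ZSU} always passes this test. Our main result, Theorem~\ref{th:switch}, concerns switching graphs, where the switching drives the Riccati equations and the gains need not settle. Given intervals for an agent's weights and weighted in-degree, we compute a threshold $G^*$. Convergence is guaranteed on all uniformly rooted networks if and only if the smallest permitted weight is at least $G^*$. No dwell time, balance or bound on the network size is assumed. Both tests are exact in the worst-case sense: when one fails we construct a divergent network, although other networks may still converge. Finally, weights proportional to the filter gain give convergence on all uniformly rooted networks without any test (Theorem~\ref{th:self}).

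Several of our tools are known. Local frequency-domain tests for heterogeneous networks appear in~\cite{Lee,Lestas}, and instability of higher-order consensus in large networks, including directed rings, is studied in~\cite{Tegling}. Rewriting second-order agents as an averaging network with twice as many nodes is a standard device, cf.~\cite{Lin}. The new elements here are a change of variables that moves with the Riccati gain, and a construction showing that the algorithm can be destabilized whenever this change of variables fails.

Section~\ref{sec:form} formulates the problem and Section~\ref{sec:ME} recalls the filter. The threshold $G^*$ is derived in Section~\ref{sec:thr}. Section~\ref{sec:conv} states and proves the convergence results, Section~\ref{sec:num} gives two examples, and Section~\ref{sec:conc} concludes.

\section{Distributed Consensus Formulation}\label{sec:form}
There are $N\ge2$ agents with scalar states. At time $t$, agent $i$ measures itself and a set $\mathcal N_i(t)$ of other agents:
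\begin{equation}\label{eq:model}
\begin{split}
\dot x_i&=u_i+B_i\delta_i,\qquad y_{ii}=x_i+D_{ii}\epsilon_{ii},\\
y_{ij}&=x_j+D_{ij}\epsilon_{ij},\qquad j\in\mathcal N_i(t).
\end{split}
\end{equation}
The signals $\delta_i,\epsilon_{ii},\epsilon_{ij}$ are unknown disturbances, collected in a vector $\mathbf d$. The coefficients $B_i>0$ and $R_{ii}\triangleq D_{ii}^2>0$ are constant. Each link has a noise level $R_{ij}\triangleq D_{ij}^2>0$ and a design weight $G_{ij}>0$. The data $\mathcal N_i,R_{ij},G_{ij}$ are measurable functions of time, and the network is \emph{fixed} if they are constant.

For $j\in\mathcal N_i(t)$ put
\[
S_{ij}\triangleq R_{ij}+G_{ij},\quad w_{ij}\triangleq 1/S_{ij},\quad a_{ij}\triangleq G_{ij}w_{ij},
\]
and put $w_{ij}=a_{ij}=0$ otherwise. Any positive pair $(w_{ij},G_{ij})$ with $G_{ij}w_{ij}<1$ is realized by some $R_{ij}>0$. We also write
\[
r_i\triangleq \frac1{R_{ii}},\quad w_i\triangleq\sum_jw_{ij},\quad a_i\triangleq\sum_ja_{ij},\quad \rho_i\triangleq r_i+w_i,
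\]
and call $w_i$ the weighted in-degree.

The edge $(i,j)$ carries information from $j$ to $i$. A graph is \emph{rooted} if information from some node can reach every node. The network is \emph{uniformly rooted} if there are $T,\nu>0$ such that, for every $t\ge0$, the edges with $\int_t^{t+T}w_{ij}\ge\nu$ form a rooted graph. The root may depend on $t$. For a fixed network this just means that the graph is rooted.

\section{Minimum-Energy Filtering}\label{sec:ME}
In~\cite{ZSU}, agent $i$ models the state of neighbour $j$ as $x_i+\eta_{ij}$. It selects the explanation of its measurements that minimizes
\[
\Xi_i(x_i(0)-\hat x_i(0))^2+\!\int_0^t\!\Big[\delta_i^2+\epsilon_{ii}^2+\!\sum_{j\in\mathcal N_i}\!\Big(\epsilon_{ij}^2+\frac{\eta_{ij}^2}{G_{ij}}\Big)\Big],
\]
where $\Xi_i>0$, and steers towards its estimates of the neighbours. The resulting algorithm is
\begin{equation}\label{eq:alg}
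\boxed{
\begin{aligned}
u_i&=\textstyle\sum_ja_{ij}(y_{ij}-\hat x_i),\\
\dot{\hat x}_i&=u_i+Q_i\big[r_i(y_{ii}-\hat x_i)+\textstyle\sum_jw_{ij}(y_{ij}-\hat x_i)\big],\\
\dot Q_i&=B_i^2-\rho_iQ_i^2,\qquad Q_i(0)=1/\Xi_i .
\end{aligned}}
\end{equation}
The derivation is the same for time-varying data, and our proofs use only \eqref{eq:model} and \eqref{eq:alg}.

If $w_i$ is bounded, positive solutions of the Riccati equation are bounded above and away from zero. Two solutions with the same $w_i(\cdot)$ satisfy
\begin{equation}\label{eq:forget}
\tfrac{d}{dt}(Q_i-\tilde Q_i)=-\rho_i(Q_i+\tilde Q_i)(Q_i-\tilde Q_i),
\end{equation}
so their difference decays exponentially. On a fixed network the equilibrium gain is $Q_i^*=B_i/\sqrt{\rho_i}$.

Let $e_i\triangleq\hat x_i-x_i$. When $\mathbf d=0$,
\begin{equation}\label{eq:err}
\begin{split}
\dot x_i&=\textstyle\sum_ja_{ij}(x_j-x_i)-a_ie_i,\\
\dot e_i&=Q_i\big[\textstyle\sum_jw_{ij}(x_j-x_i)-\rho_ie_i\big],
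\end{split}
\end{equation}
with arbitrary $x(0)$ and $e(0)$. Denote the matrix of this system by $F(t)$, and put
\[
\diam x\triangleq\max_ix_i-\min_ix_i,\qquad V\triangleq\diam x+\|e\|_\infty .
\]
We call the algorithm \emph{convergent} if there are $C,\alpha>0$ such that all solutions of \eqref{eq:err} satisfy
\begin{equation}\label{eq:conv}
V(t)\le Ce^{-\alpha(t-s)}V(s),\qquad t\ge s\ge0 .
\end{equation}
Since $|\dot x_i|\le NV$, all states then tend exponentially to a common constant $x^*$. We call the algorithm \emph{divergent} if some solution of \eqref{eq:err} has $\limsup_{t\to\infty}t^{-1}\ln\diam x(t)>0$.

\begin{lemma}\label{lem:basic}
Let $w_{ij},G_{ij},Q_i$ be bounded, with $\inf_tQ_i>0$. Let $\tilde Q_i$ be gains such that $Q_i-\tilde Q_i$ decays exponentially.

(a) If \eqref{eq:err} is convergent with the gains $\tilde Q_i$, it is convergent with the gains $Q_i$.

(b) If \eqref{eq:err} with the gains $\tilde Q_i$ is periodic and its monodromy matrix $M$ has spectral radius greater than one, then \eqref{eq:err} is divergent with the gains $Q_i$.

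(c) If \eqref{eq:err} is convergent, the network is uniformly rooted.
\end{lemma}

\begin{pf}{Proof}
(a) The vector $(\mathbf 1,0)$ lies in the kernel of $F(t)$ for any gains, and $V$ is a norm on the quotient by its span. Thus \eqref{eq:conv} is uniform exponential stability of the quotient system. By Gronwall's inequality, this survives integrable perturbations of the matrix.

(b) Sampling once per period gives $v_{k+1}=(M+E_k)v_k$ with $E_k\to0$. Write $v=v'+v''$, where $v'$ is the spectral component for the eigenvalues of $M$ outside the closed unit disc. In suitable norms, $\|Mv'\|\ge\mu_1\|v'\|$ and $\|Mv''\|\le\mu_2\|v''\|$ with $\mu_1>\mu_2>1$. For large $k$, the map $M+E_k$ preserves the cone $\|v''\|\le\|v'\|$ and, on this cone, multiplies $\|v'\|$ by at least $(\mu_1+\mu_2)/2$. Hence some solution grows exponentially. If $\diam x$ grew subexponentially along it, then by \eqref{eq:err} so would $e$, and then $x$.

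(c) Choose $T$ with $Ce^{-\alpha T}<1/2$. Suppose that for every $\nu>0$ there is a window $[t,t+T]$ on which the edges with $\int w_{ij}\ge\nu$ do not form a rooted graph. That graph has two disjoint nonempty sets of nodes, neither receiving an edge from outside. At time $t$, set $x_i=1$ on one set, $x_i=0$ elsewhere, and $e=0$, so that $V(t)=1$. If the lighter edges are deleted from \eqref{eq:err} and the gains are kept, both sets stay at rest. The deletion changes $F$ by $O(\nu)$ in $L^1[t,t+T]$. Hence $V(t+T)\ge1-O(\nu)$ uniformly in $t$, which contradicts \eqref{eq:conv} for small $\nu$.
\end{pf}

\section{Threshold Derivation}\label{sec:thr}
A \emph{class} is a list $(B,r,\wl,\wu,\Gl,\Gu)$ with $B,r,\wu>0$, $0\le\wl\le\wu$ and $0<\Gl\le\Gu$. Agent $i$ belongs to this class if $B_i=B$, $r_i=r$ and, at all times,
\[
\wl\le w_i(t)\le\wu,\qquad \Gl\le G_{ij}(t)\le\Gu\quad(j\in\mathcal N_i(t)).
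\]
The interval $[q_-,q_+]$ is then invariant for its gain, where
\[
q_-\triangleq\frac{B}{\sqrt{r+\wu}},\qquad q_+\triangleq\frac{B}{\sqrt{r+\wl}} .
\]

The threshold comes from a single event: the in-degree jumps to $\wu$ while the gain is still at $q_+$. If the neighbours are at zero and all weights equal $\Gu$, the agent then obeys
\begin{equation}\label{eq:loc}
\begin{split}
\dot x&=-\bar a(x+e),\qquad \dot e=-q\,[\wu x+(r+\wu)e],\\
\dot q&=B^2-(r+\wu)q^2,\qquad q(0)=q_+,
\end{split}
\end{equation}
where $\bar a\triangleq\Gu\wu$. We now compute the ratio $e/x$ along the fastest decaying solution of this system.

Put $\gamma\triangleq B\sqrt{r+\wu}$ and $\bar c\triangleq\bar arq_-$. Since $0<\bar c<\bar a\gamma$, the polynomial $s^2-(\bar a+\gamma)s+\bar c$ has real roots, and the larger root $\lambda$ exceeds both $\bar a$ and $\gamma$. With $\lambda_n\triangleq\lambda+2n\gamma$, define
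\begin{equation}\label{eq:f}
f_0=1,\quad f_{n+1}=f_n\,\frac{\lambda_n^2-(\bar a-\gamma)\lambda_n-\bar c}{\lambda_{n+1}^2-(\bar a+\gamma)\lambda_{n+1}+\bar c}.
\end{equation}
The numerator is $\lambda_n(\lambda_n-\bar a)+(\gamma\lambda_n-\bar c)>0$. The denominator exceeds it by $2\gamma(\lambda_n+\gamma-\bar a)+2\bar c>0$. Hence $0<f_{n+1}<f_n$. For $q\ge q_-$ let $\theta\triangleq(q-q_-)/(q+q_-)\in[0,1)$, and define
\begin{equation}\label{eq:h}
\boxed{\;h(q)\triangleq\frac{\sum_{n\ge0}\lambda_nf_n\theta^n}{\bar a\sum_{n\ge0}f_n\theta^n}-1,\qquad G^*\triangleq\frac{q_+}{h(q_+)} .\;}
\end{equation}
Note that $G^*$ does not depend on $\Gl$.

\begin{lemma}\label{lem:h}
(a) The function $h$ is smooth, positive and nondecreasing. On $[q_-,q_+]$ it satisfies
\begin{equation}\label{eq:hode}
\big(B^2-(r+\wu)q^2\big)h'+rqh=\wu(1+h)(\Gu h-q).
\end{equation}

(b) Along \eqref{eq:loc}, the function $\varphi(t)\triangleq q(t)/h(q(t))$ is nonincreasing and satisfies $\dot\varphi=\varphi\,\Psi(\varphi,q)$, where
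\[
\Psi(g,q)\triangleq\frac{B^2}{q}+\wu(g-\Gu)-\frac{\bar aq}{g}.
\]
In particular, $q/h(q)\le G^*$ on $[q_-,q_+]$.

(c) If $\Gl<G^*$, the solution of \eqref{eq:loc} with $x(0)=\Gl$ and $e(0)=q_+$ has $x(t_1)<0$ for some $t_1>0$.
\end{lemma}

\begin{pf}{Proof}
(a) The number $\bar a(1+h)$ is the mean of the $\lambda_n$ with weights proportional to $f_n\theta^n$. It is therefore at least $\lambda>\bar a$. Its derivative with respect to $\ln\theta$ is $2\gamma$ times the variance of $n$, so $h'\ge0$.

Along \eqref{eq:loc} we have $\theta(t)=\theta(0)e^{-2\gamma t}$. Eliminating $e$ gives
\begin{equation}\label{eq:second}
\ddot x+\bar a\dot x+\frac{1+\theta}{1-\theta}\,(\gamma\dot x+\bar cx)=0 .
\end{equation}
Multiply by $1-\theta$ and compare powers of $\theta$. The definition of $\lambda$ and \eqref{eq:f} show that $x_f(t)\triangleq e^{-\lambda t}\sum_nf_n\theta(t)^n$ is a positive solution. Its error component is $e_f=-\dot x_f/\bar a-x_f=h(q)x_f$. Differentiating $e_f/x_f$ with \eqref{eq:loc} gives
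\begin{equation}\label{eq:hdot}
\tfrac{d}{dt}h(q)=(1+h)(\bar ah-\wu q)-rqh .
\end{equation}
This is \eqref{eq:hode}, because the range of $q(t)$ has closure $[q_-,q_+]$.

(b) The equation for $\varphi$ follows from \eqref{eq:hdot}. Let $\psi\triangleq\Psi(\varphi,q)$. Since $\partial_g\Psi>0$, $\partial_q\Psi<0$ and $\dot q\le0$, we have $\dot\psi\ge(\partial_g\Psi)\varphi\psi$. If $\psi$ were positive at some time, it would be nondecreasing afterwards and $\varphi$ would be unbounded. But $\varphi\le q_+/h(q_-)$. Hence $\psi\le0$, and $\varphi(t)\le\varphi(0)=G^*$.

(c) The Wronskian $W\triangleq\dot xx_f-x\dot x_f=\bar ax_f(hx-e)$ is negative at $t=0$. Since $\theta$ is integrable, Liouville's formula for \eqref{eq:second} gives $W\le-C_1e^{-(\bar a+\gamma)t}$ with $C_1>0$. Also $x_f\le C_2e^{-\lambda t}$ and $2\lambda>\bar a+\gamma$. Therefore $\frac{d}{dt}(x/x_f)=W/x_f^2\to-\infty$.
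\end{pf}

\section{Convergence Results}\label{sec:conv}
We treat the disturbance-free algorithm first, on fixed and then on switching networks. Disturbances are considered at the end of the section.

\subsection{Fixed Networks}
Define $\ell_{ij}\triangleq\rho_ia_{ij}-a_iw_{ij}$, so that $\sum_j\ell_{ij}=r_ia_i$. The test at node $i$ is
\begin{equation}\label{eq:test}
\begin{gathered}
\ell_{ij}>0\quad\text{for all }j\in\mathcal N_i,\\
r_ia_i\sum_{j\in\mathcal N_i}\frac{a_{ij}^2}{\ell_{ij}}\le a_i^2+2a_iw_iQ_i^*+B_i^2\rho_i .
\end{gathered}
\end{equation}
It involves only the \emph{local data} $B_i$, $R_{ii}$ and $(R_{ij},G_{ij})_{j\in\mathcal N_i}$.

\begin{theorem}\label{th:fixed}
(a) Let every agent of a fixed network satisfy \eqref{eq:test}. For any $\Xi_i>0$, the algorithm is convergent if and only if the graph is rooted. If it is rooted and $\Xi_i=1/Q_i^*$, then
\begin{equation}\label{eq:limit}
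x^*=\frac{\sum_i\omega_i\big(\rho_ix_i(0)-a_i\Xi_ie_i(0)\big)}{\sum_i\omega_i\rho_i},
\end{equation}
where $\omega\ge0$ spans the left kernel of the Laplacian with weights $\ell_{ij}$.

(b) If some local data violate \eqref{eq:test}, there is a fixed strongly connected network, all of whose agents have these data, on which the algorithm is divergent for every choice of the $\Xi_i$.
\end{theorem}

\begin{pf}{Proof}
By \eqref{eq:forget} and Lemma~\ref{lem:basic}, we may take $Q_i\equiv Q_i^*$, and rootedness is necessary. Put $c_{ij}\triangleq Q_i^*\ell_{ij}$, $c_i\triangleq\sum_jc_{ij}=Q_i^*r_ia_i$ and $\tau_i\triangleq a_i+Q_i^*\rho_i$. For $\operatorname{Re}s\ge0$, the second line of \eqref{eq:err} determines the $e$-part of an eigenvector from its $x$-part. So $s$ is an eigenvalue of $F$ if and only if some $x\neq0$ satisfies, for all $i$,
\begin{equation}\label{eq:eig}
p_i(s)x_i=\sum_j(a_{ij}s+c_{ij})x_j,\quad p_i(s)\triangleq s^2+\tau_is+c_i .
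\end{equation}
Drop the index $i$, with sums taken over the neighbours. The second line of \eqref{eq:test} reads $K\le\tau^2-2c$, where $K\triangleq c\sum_ja_j^2/c_j$.

(a) Let $s\ne0$ and $\sigma\triangleq\operatorname{Re}s\ge0$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_j|a_js+c_j|\Big)^2\!\le c\sum_j\frac{|a_js+c_j|^2}{c_j}=K|s|^2+2ac\sigma+c^2 .
\]
On the other hand,
\[
|p(s)|^2=|s|^4+(\tau^2-2c)|s|^2+2\tau\sigma(|s|^2+c)+4c\sigma^2+c^2 .
\]
Since $\tau\ge a$, we obtain $\sum_j|a_js+c_j|<|p(s)|$. This also holds for an agent without neighbours. Applying \eqref{eq:eig} at a node where $|x_i|$ is largest shows that $s$ is not an eigenvalue.

Next, \eqref{eq:err} gives
\[
\tfrac{d}{dt}\big(\rho_ix_i-a_ie_i/Q_i^*\big)=\textstyle\sum_j\ell_{ij}(x_j-x_i).
\]
The weights $\ell_{ij}$ are positive on a rooted graph, so $\ker F$ is spanned by $(\mathbf 1,0)$. The functional $\sum_i\omega_i(\rho_ix_i-a_ie_i/Q_i^*)$ is conserved and does not vanish at $(\mathbf 1,0)$. Hence the zero eigenvalue is algebraically simple. This proves \eqref{eq:conv} and \eqref{eq:limit}.

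(b) The agent has $d\ge1$ neighbours, so $c>0$ and $p$ is Hurwitz. Let $H(s)\triangleq\sum_j|a_js+c_j|/|p(s)|$. We claim that $H(\mathrm i\Omega)>1$ for some real $\Omega$.
\begin{itemize}
\item If some $c_j<0$, then $H(0)>1$.
\item If all $c_j\ge0$ and $c_k=0$, the numerator of $H(\mathrm i\Omega)$ is at least $c+a_k|\Omega|$, while the denominator is $c+O(\Omega^2)$.
\item If all $c_j>0$, then $K>\tau^2-2c$ and
\[
H(\mathrm i\Omega)=1+\frac{K-\tau^2+2c}{2c^2}\,\Omega^2+O(\Omega^4).
\]
\end{itemize}
This proves the claim. As $H$ vanishes at infinity, $H(s_0)=1$ for some $s_0$ with $\operatorname{Re}s_0>0$. Hence there are numbers $\chi_j$ of modulus one such that
\begin{equation}\label{eq:quad}
p(s)-\textstyle\sum_j\chi_j(a_js+c_j)
\end{equation}
vanishes at $s_0$. For large $n$, replace each $\chi_j$ by a nearest $n$th root of unity. The monic quadratic \eqref{eq:quad} keeps a root with positive real part. Take the node set $\mathbb Z_n^d$, and obtain the $j$th neighbour of node $k$ by adding one to $k_j$. This graph is strongly connected, and $x_k=\prod_j\chi_j^{k_j}$ solves \eqref{eq:eig} at that root. Lemma~\ref{lem:basic}(b) applies.
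\end{pf}

\begin{remark}\label{rem:node}
If $G_{ij}=G_i$ does not depend on $j$, then $\ell_{ij}=r_ia_{ij}$, and the left side of the second inequality in \eqref{eq:test} is $a_i^2$. The test then holds for all sensors and links. For $R_{ii}=R$, $S_{ij}=S$ and $G_{ij}=1$, formula \eqref{eq:limit} is the consensus value of~\cite[Theorem~1]{ZSU}.
\end{remark}

\subsection{Switching Networks}
The following is our main result.

\begin{theorem}\label{th:switch}
(a) Let each agent belong to a class, possibly its own, for which
\begin{equation}\label{eq:crit}
\Gl\ge G^* .
\end{equation}
For any $\Xi_i>0$, the algorithm is convergent if and only if the network is uniformly rooted.

(b) If a class violates \eqref{eq:crit}, there is a finite network of agents of this class on which the algorithm is divergent for every choice of the $\Xi_i$. The network is periodic and piecewise constant, and the union of its graphs over a period is strongly connected.

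(c) Suppose in (b) that $\Gl=\Gu=G$, $\wl=\underline d/S$ and $\wu=\overline d/S$, with $S>G$ and integers $\underline d,\overline d$. Then all links can be taken identical, with $G_{ij}=G$ and $S_{ij}=S$, so that only the neighbour sets switch.
\end{theorem}

Part (a) rests on the following change of variables.

\begin{lemma}\label{lem:lift}
Let $w_{ij},G_{ij},Q_i$ be bounded, with $\inf_tQ_i>0$. Let $h_i(t)$ be positive Lipschitz functions, bounded above and away from zero, such that almost everywhere
\begin{equation}\label{eq:bm}
\begin{split}
b_{ij}&\triangleq a_{ij}-w_{ij}Q_i/h_i\ge0,\\
m_i&\triangleq r_iQ_i+\dot h_i/h_i-(1+h_i)\textstyle\sum_jb_{ij}\ge0 .
\end{split}
\end{equation}
Put $z_i\triangleq x_i-e_i/h_i$. Along \eqref{eq:err}, the convex hull of all the $x_i$ and $z_i$ never grows. If the network is uniformly rooted, the algorithm is convergent.
\end{lemma}

\begin{pf}{Proof}
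We have $e_i=h_i(x_i-z_i)$ and $x_j-x_i-e_i=(x_j-z_i)-(1+h_i)(x_i-z_i)$. Substitution in \eqref{eq:err} gives
\begin{equation}\label{eq:lifted}
\begin{split}
\dot x_i&=\textstyle\sum_ja_{ij}(x_j-x_i)+a_ih_i(z_i-x_i),\\
\dot z_i&=\textstyle\sum_jb_{ij}(x_j-z_i)+m_i(x_i-z_i).
\end{split}
\end{equation}
This is an averaging system on $2N$ nodes with bounded nonnegative weights. Its transition matrices are stochastic, which proves the first claim.

For all sufficiently large $T$, the integral of
\[
m_i+(1+h_i)\textstyle\sum_jb_{ij}=r_iQ_i+\tfrac{d}{dt}\ln h_i
\]
over every window of length $T$ is at least one. So on each window, every $z_i$ receives from some $x$-node an edge of integral weight at least $1/(N(1+\sup h_i))$. Also $a_{ij}\ge w_{ij}\inf(Q_i/h_i)$, so the $x$-nodes form a uniformly rooted network. Hence \eqref{eq:lifted} is uniformly rooted.

The rest is the classical argument, cf.~\cite{Moreau,Cao}. Let $L(t)$ be the matrix of \eqref{eq:lifted}, and choose $k_0$ with $L+k_0I\ge0$ entrywise. The transition matrix over a window is entrywise at least $e^{-k_0T}(I+\int(L+k_0I))$. So its entries on the diagonal and on some rooted graph are at least a fixed $\beta\in(0,1)$.

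Fix two nodes. Going backwards window by window, follow the two sets of nodes that influence them through such entries. Neither set shrinks. While they are disjoint, one of them omits the current root and therefore grows. They thus meet within $2N$ windows. It follows that any two rows of the transition matrix over $2N$ windows have entries at least $\beta^{2N}$ in a common column. Hence $\diam(x,z)$ contracts by the factor $1-\beta^{2N}$. Finally, $\diam(x,z)$ and $V$ are uniformly equivalent.
\end{pf}

\begin{pf}{Proof of Theorem~\ref{th:switch}(a)}
By \eqref{eq:forget} and Lemma~\ref{lem:basic}, uniform rootedness is necessary, and we may assume that each $Q_i$ lies in the interval $[q_-,q_+]$ of its class. Take $h_i(t)\triangleq h(Q_i(t))$, with the function $h$ of that class. Lemma~\ref{lem:h}(b) and \eqref{eq:crit} give $Q_i/h_i\le\Gl$, so $b_{ij}\ge0$ and $\Gu h_i\ge Q_i$. Using $a_i\le\Gu w_i$ and then \eqref{eq:hode},
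\begin{align*}
h_im_i&\ge\big(B^2-(r+w_i)Q_i^2\big)h'(Q_i)+rQ_ih_i\\
&\qquad-w_i(1+h_i)(\Gu h_i-Q_i)\\
&=(\wu-w_i)\big[Q_i^2h'(Q_i)+(1+h_i)(\Gu h_i-Q_i)\big].
\end{align*}
The last expression is nonnegative, so Lemma~\ref{lem:lift} applies.
\end{pf}

For the converse, we first make one agent overshoot the range of its input. We then arrange copies of it so that each listens to a copy that is currently overshooting.

\begin{pf}{Proof of Theorem~\ref{th:switch}(b) and (c)}
Consider an agent whose links at time $t$ are identical, with design weight $G(t)$ and weighted in-degree $w(t)$. Let $y$ be the mean state of its neighbours. Then $\dot Q=B^2-(r+w)Q^2$, and $v\triangleq(x,e)^\top$ satisfies
\begin{equation}\label{eq:one}
\dot v=Av+\mathbf by,\quad A\triangleq-\begin{bmatrix}Gw&Gw\\Qw&Q(r+w)\end{bmatrix},
\end{equation}
with $\mathbf b\triangleq w(G,Q)^\top$. Take $t_1$ from Lemma~\ref{lem:h}(c). For $0<t_0<t_1<T$, define a schedule and an input $Y$ of period $2T$ by
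\[
(w,G,Y)=\begin{cases}(\wu,\Gl,0)&\text{on }[0,t_0),\\(\wu,\Gu,1)&\text{on }[t_0,T),\\(\wl,\Gu,1)&\text{on }[T,2T).\end{cases}
\]
For $y=Y$, the vector $\tilde v\triangleq(1,0)^\top-v$ obeys $\dot{\tilde v}=A\tilde v+\mathbf b(1-Y)$.

\emph{Step 1: overshoot.} Start from $Q(0)=q_+$ and $\tilde v(0)=0$. Then $\tilde v(t_0)=t_0\wu(\Gl,q_+)^\top+O(t_0^2)$, and $\tilde v$ solves \eqref{eq:loc} on $[t_0,t_1]$. By Lemma~\ref{lem:h}(c), the first entry of $\tilde v(t_1)$ is negative for small $t_0$. Fix such a $t_0$. Then $x(t_1)>1$, and this value does not depend on $T$.

\emph{Step 2: periodic overshoot.} The period map of the Riccati equation sends $[q_-,q_+]$ continuously into itself, so there is a periodic gain $Q$. Use this gain from now on. By \eqref{eq:forget}, it approaches $q_-$ on $[0,T)$ and $q_+$ on $[T,2T)$ exponentially, with constants independent of $T$. In particular, $Q(0)\to q_+$ as $T\to\infty$.

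On each of $[t_0,T)$ and $[T,2T)$, the matrix $A$ therefore differs from a constant matrix by a term whose $L^1$ norm is bounded in $T$. The first constant matrix is Hurwitz. The second is Hurwitz if $\wl>0$, and equals $\operatorname{Diag}(0,-rq_+)$ if $\wl=0$. By Gronwall's inequality, the transition matrix of $A$ from $t_0$ to $2T$ tends to zero as $T\to\infty$.

Hence, for large $T$, the monodromy matrix of $A$ has norm less than one, and \eqref{eq:one} with $y=Y$ has a unique periodic solution. This solution satisfies $\tilde v(0)\to0$ as $T\to\infty$. By Step~1 and continuous dependence on $[0,t_1]$, it has $x(t_1)>1$ for large $T$. Fix such a $T$.

The periodic solution $(X,E)^\top$ of $\dot v=(A-\mu I)v+\mathbf bY$ depends continuously on $\mu\ge0$. Fix $\mu>0$ with $X(t_1)>1$. Then $e^{\mu t}(X,E)^\top$ solves \eqref{eq:one} with $y=e^{\mu t}Y$.

\emph{Step 3: closing the loop.} Choose an integer $n$ so large that, with $\Delta\triangleq2T/n$,
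\[
X>1\text{ on }[t_1,t_1+\Delta],\qquad[t_1-\Delta,t_1+\Delta]\subset(t_0,T).
\]
Take $2n$ copies of \eqref{eq:one}, indexed by $(k,\sigma)\in\mathbb Z_n\times\{\pm1\}$. Copy $(k,\sigma)$ uses the schedule and the gain delayed by $k\Delta$. Let $k_t$ be the unique index with $t-k_t\Delta\in[t_1,t_1+\Delta)$ modulo $2T$. Give copy $(k,\sigma)$ the input
\[
y_{k,\sigma}=\sum_{\sigma'=\pm1}\pi_{k,\sigma}^{\sigma'}\,x_{k_t,\sigma'},\quad
\pi_{k,\sigma}^{\sigma'}\triangleq\frac12+\frac{\sigma\sigma'\,Y(t-k\Delta)}{2X(t-k_t\Delta)} .
\]
The two coefficients lie in $(0,1)$ and sum to one. The functions
\[
v_{k,\sigma}(t)=\sigma e^{\mu t}\big(X(t-k\Delta),E(t-k\Delta)\big)^\top
\]
produce $y_{k,\sigma}=\sigma e^{\mu t}Y(t-k\Delta)$, so they solve the coupled system. Its monodromy matrix thus has the eigenvalue $e^{2\mu T}>1$.

\emph{Step 4: pure switching.} We remove the convex combinations by the usual chattering argument~\cite{Gamkrelidze}. Partition the period into short intervals on which $k_t$ is constant. On each such interval $J$, let copy $(k,\sigma)$ use the input $x_{k_t,+1}$ for a time $\int_J\pi_{k,\sigma}^{+1}$, and the input $x_{k_t,-1}$ for the rest. The gains do not change.

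The new system matrix is uniformly bounded. All coefficients are piecewise continuous, so the indefinite integral of its difference from the old matrix tends to zero with the mesh, uniformly over a period. Integration by parts and Gronwall's inequality show that the monodromy matrices converge. For a fine partition, the spectral radius still exceeds one.

\emph{Step 5: realization as a network.} Choose an integer $d>\Gu\wu$. Replace each copy by a group of $d+1$ agents indexed by $l\in\mathbb Z_{d+1}$. When a group listens to a group, possibly itself, its member $l$ measures members $l+1,\dots,l+d$ of the latter. These links have $w_{ij}=w/d$ and $G_{ij}=G$, according to the schedule of the listener, and are absent when $w=0$. In case (c), take $d=\overline d$ instead and use the first $Sw$ of these links, each with $w_{ij}=1/S$.

There are no self-loops or repeated edges, $G_{ij}w_{ij}<1$, and all agents belong to the class. With the periodic gains, the states that agree within each group form an invariant subspace, which carries the system of Step~4. By \eqref{eq:forget} and Lemma~\ref{lem:basic}(b), the algorithm is divergent for all $\Xi_i$.

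Finally, while $t-k\Delta\in[t_1-\Delta,t_1+\Delta)$, group $(k,\sigma)$ has $w=\wu>0$, and $k_t$ takes the values $k-1$ and $k$. So in every period, agent $(k,\sigma,l)$ measures $(k-1,\pm1,l+1)$ and $(k,\pm1,l+1)$ for a positive time. These edges form a strongly connected graph.
\end{pf}

The threshold has some consequences that need no series.

\begin{corollary}\label{cor}
Consider a class with $\Gl=\Gu=G$.

(a) If $\wu-\wl\le r$, then \eqref{eq:crit} holds for all $B$ and $G$.

(b) If $\wu-\wl>r$, then for each $G$, \eqref{eq:crit} fails for all sufficiently small $B$.

(c) If $\wl=0$ and $\xi\tanh\xi>1$, where $\xi>0$ is given by $\sinh^2\xi=\wu/r$, then \eqref{eq:crit} fails for all $B$ and $G$. This is the case when $\wl=0$ and $\wu\ge2.3\,r$.
\end{corollary}

\begin{pf}{Proof}
(a) We have $\Psi(G,q_+)=q_+(r+\wl-\wu)\ge0$, while $\Psi(G^*,q_+)\le0$ by Lemma~\ref{lem:h}(b). Since $\partial_g\Psi>0$, it follows that $G\ge G^*$.

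For (b) and (c), suppose that \eqref{eq:crit} holds, so that $\varphi\le G$.

(b) Equation \eqref{eq:hode} at $q_-$ gives $\Psi(\varphi(\infty),q_-)=0$. Since $B^2/q_-=\gamma$, this implies $\varphi(t)\ge G-\gamma/\wu$ for all $t$, and $\gamma\to0$ as $B\to0$. Write $q(t)=B\tilde q(Bt)$, where $\tilde q$ does not depend on $B$. From $\dot\varphi/\varphi\le\Psi(G,q)=B^2/q-\wu q$ we get
\[
\varphi(s/B)\le G\exp\int_0^s\big(1/\tilde q-\wu\tilde q\big).
\]
The integrand is negative at zero, because $\tilde q(0)^{-2}=r+\wl<\wu$. For a small fixed $s$, the right side is a constant less than $G$. This contradicts the lower bound when $B$ is small.

(c) We have $\dot\varphi\le B^2\varphi/q-\bar aq$ and $\varphi>0$. Hence
\[
G\ge\varphi(0)\ge\bar a\int_0^\infty q(t)\exp\Big(-\int_0^t\frac{B^2}{q}\Big)dt .
\]
Here $q=q_-\coth(\gamma t+s_0)$ with $\coth s_0=q_+/q_-=\cosh\xi$. Thus $\cosh s_0=\coth\xi$ and $\coth(s_0/2)=e^\xi$. The right side equals
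\[
\bar aq_-\cosh s_0\int_0^\infty\!\frac{dt}{\sinh(\gamma t+s_0)}=\frac{G\wu\,\xi\coth\xi}{r+\wu}=G\xi\tanh\xi ,
\]
which exceeds $G$, a contradiction.
\end{pf}

For the tuning of~\cite{ZSU}, with in-degrees between $\underline d$ and $\overline d$, parts (a) and (b) say that convergence under all uniformly rooted switching and for all $B_i$ holds exactly when $\overline d-\underline d\le S/R$.

\subsection{Choice of the Weights}
Corollary~\ref{cor}(c) shows that no constant weight $G$ can cope with large changes of degree. The weights, however, are design parameters and may follow the gain.

\begin{theorem}\label{th:self}
Choose any constants $\kappa_i,\Xi_i>0$, and run \eqref{eq:alg} with
\begin{equation}\label{eq:self}
G_{ij}(t)=\kappa_iQ_i(t).
\end{equation}
Let $B_i,R_{ii}>0$ and the measurable data $\mathcal N_i(t)$ and $R_{ij}(t)>0$ be arbitrary. The algorithm is convergent if and only if the network is uniformly rooted with respect to the edge weights $1/(1+R_{ij}(t))$. On any network, the disturbance-free states remain in the convex hull of the numbers $x_j(0)$ and $x_j(0)-\kappa_je_j(0)$, $j=1,\dots,N$.
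\end{theorem}

\begin{pf}{Proof}
Now $w_{ij}=1/(R_{ij}+\kappa_iQ_i)$ on each link. The equation for $Q_i$ is locally Lipschitz in $Q_i>0$, uniformly in $t$, and
\[
B_i^2-r_iQ_i^2-NQ_i/\kappa_i\le\dot Q_i\le B_i^2-r_iQ_i^2 .
\]
So $Q_i$ exists for all time and stays in a compact subset of $(0,\infty)$. Hence $G_{ij}$ is bounded, and $w_{ij}$ lies between two positive constant multiples of $1/(1+R_{ij})$. Taking $h_i\equiv1/\kappa_i$ in \eqref{eq:bm} gives $b_{ij}=0$ and $m_i=r_iQ_i$. Lemmas~\ref{lem:lift} and~\ref{lem:basic}(c) complete the proof.
\end{pf}

The gain does not depend on the measured values. Rule \eqref{eq:self} therefore defines the weights as functions of time, and \eqref{eq:alg} is still the minimum-energy filter for these weights. It needs no additional state or communication.

\subsection{Disturbances}
\begin{corollary}\label{cor:iss}
Whenever Theorem~\ref{th:fixed}, \ref{th:switch} or~\ref{th:self} gives convergence, there is $C'>0$ such that, for every locally integrable $\mathbf d$,
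\begin{equation}\label{eq:iss}
V(t)\le Ce^{-\alpha t}V(0)+C'\int_0^te^{-\alpha(t-s)}\|\mathbf d(s)\|\,ds .
\end{equation}
\end{corollary}

\begin{pf}{Proof}
The disturbances add $B_i\delta_i+\sum_ja_{ij}D_{ij}\epsilon_{ij}$ to $\dot x_i$, and $Q_i(r_iD_{ii}\epsilon_{ii}+\sum_jw_{ij}D_{ij}\epsilon_{ij})-B_i\delta_i$ to $\dot e_i$. The coefficients are bounded because $w_{ij}|D_{ij}|\le\sqrt{w_{ij}}$. Apply \eqref{eq:conv} in the variation of constants formula.
\end{pf}

\begin{remark}
The bound in~\cite[Theorem~2]{ZSU} is written for the norm of $(x,e)$. Since $(\mathbf 1,0)$ is an equilibrium, it has to be read as a bound on the distance to consensus. With that reading, \eqref{eq:iss} extends it to the networks above and to disturbances that need not be continuous or bounded.
\end{remark}

\section{Numerical Examples}\label{sec:num}
Our first example shows that unequal weights can destabilize a small fixed network. Take four agents $i\in\mathbb Z_4$ with $R_{ii}=4$ and a common $B$. Agent $i$ measures agent $i+1$ with weight $1$ and agent $i+2$ with weight $2$, both with $R_{ij}=1$. Then $\rho_i=13/12$, $a_i=7/6$ and $\ell_{i,i+1}=-1/24$. For the mode $x_i=(-1)^i$, the quadratic \eqref{eq:quad} equals $-Q_i^*/12$ at $s=0$, so it has a positive root. The algorithm is divergent for every $B$.

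For the second example, let $B_i=R_{ii}=R_{ij}=G_{ij}=1$. This tuning is covered by~\cite{ZSU}, and by Remark~\ref{rem:node} it converges on every fixed rooted graph. Now let the in-degrees vary between $0$ and $\overline d$. Then $\wl=0$, $\wu=\overline d/2$ and $q_+=1$, so \eqref{eq:crit} reads $h(1)\ge1$. Keeping the terms $n\le3$ in \eqref{eq:h} gives the following values.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
$\overline d$&$\lambda$&$\theta$&$f_1$&$f_2$&$f_3$&$h(1)$\\
\midrule
3&2.734&0.225&0.385&0.239&0.174&1.05\\
4&3.392&0.268&0.418&0.266&0.195&0.94\\
\bottomrule
\end{tabular}
\end{center}
Since the $f_n$ decrease, the omitted terms raise $h(1)$ by at most $(2\gamma/\bar a)f_3\sum_{n\ge4}n\theta^n<0.02$. By Theorem~\ref{th:switch}, the algorithm is convergent on every uniformly rooted network with in-degrees at most three. It is divergent on some uniformly rooted network with in-degrees at most four. Replacing $G_{ij}=1$ by $G_{ij}=Q_i(t)$ restores convergence for all degrees.

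\section{Conclusions}\label{sec:conc}
We found the exact local conditions that guarantee minimum-energy consensus of scalar agents on all fixed rooted graphs, and on all uniformly rooted switching graphs with weights and in-degrees in given intervals. Each condition comes with a divergent network whenever it fails. We also showed that weights proportional to the filter gain make uniform rootedness the only requirement. Our divergent switching networks may be large, and we only show them to be strongly connected jointly over a period. The thresholds for a prescribed number of agents or for undirected graphs, sharp convergence rates, and vector-valued states remain open.

\end{document}
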